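# Byzantine-Robust Learning under Arbitrary Heterogeneity via Pairwise Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Byzantine robust federated learning typically assume that the good workers have similar gradients, and they become vacuous as the dissimilarity grows. We remove this assumption. Our server keeps models for every pair of workers and aggregates their *predictions*.

Consider linear prediction with the hinge, absolute or squared loss. There are $n$ workers holding arbitrary distributions of bounded data, and a fraction $\delta<1/2$ of them is Byzantine. We give a polynomial time algorithm whose excess population loss after $nT$ stochastic gradients is $O(\delta)+\tilde O\big(\sqrt{(\delta+1/n)/T}\big)$. The first term does not depend on heterogeneity, conditioning, margin or dimension, and it is optimal up to a factor of four. Softmax regression loses only a logarithmic factor. In the same setting, finding a single linear classifier that noticeably beats random guessing is NP-hard.

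We also answer a question of Karimireddy, He and Jaggi about overparameterized models. The weak growth condition does not permit exact convergence. However, for interpolating models of any architecture, one predictor can fit all but $\delta n$ of the good workers, and this number is optimal.

## 1 Introduction

In federated learning, a server trains a predictor on data that stays with the workers. Some workers may be faulty or hostile and send arbitrary messages. These are called *Byzantine*. When the good workers hold different data, an unusual message is no evidence of an attack, and defending against such workers becomes much harder.

Karimireddy et al. (2022) quantified the difficulty. Suppose that the good gradients have dissimilarity $\zeta^2$ and a fraction $\delta$ of the workers is Byzantine. Then the best achievable squared gradient norm is of order $\delta\zeta^2$. Later work sharpened the constants and rates while keeping an assumption of this kind. But gradient dissimilarity is not under the practitioner's control. Even for least squares, the tolerated fraction of attackers vanishes as the condition number grows. This leaves a basic question: *can one efficiently learn an accurate shared predictor against a constant fraction of Byzantine workers, however different the good workers are?*

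We show that one can, by aggregating in the space of predictions. Our contributions are as follows.

- We show that training a single model cannot work. We also show that the weak growth condition does not give exact convergence, which Karimireddy et al. (2022) left open (Section 3).
- We combine the predictions of all *pairs* of workers so that each worker has a convex upper bound on its loss. The bound can match the best model on all good workers while staying bounded on all Byzantine ones (Section 4).
- Our main result, Theorem 3, is a polynomial time algorithm with error floor $O(\delta)$ under no heterogeneity assumption. The floor is optimal. Under an average-case hardness assumption, so is the dependence of the rate on $n$ at constant $\delta$, up to $n^{o(1)}$ (Sections 5.1–5.3).
- For overparameterized models, including non-convex ones, we show that each attacker can harm at most one good worker (Section 5.4).

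**Setup and notations.** There are $n\ge2$ workers, and $\mathcal G\subseteq[n]$ is the set of good ones. Worker $i\in\mathcal G$ draws examples $\xi=(a,y)$ with $\|a\|\le1$ from a distribution $\mathcal D_i$. We assume no relation between these distributions. The loss of a predictor $h$ is
$$f(h):=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}f_i(h),\qquad f_i(h):=\mathbb E_{\mathcal D_i}\,\ell(h(a),y).$$
The predictor sees only $a$, and is not told which worker it came from. We write $F(x;\xi)$, $f_i(x)$ and $f(x)$ for the losses of a linear model $x\in\mathbb R^p$, and we compete with $f^\star:=\min_{\|x\|\le R}f(x)$. We treat two families of losses.

- *Scalar losses.* Here $p=d$ and $F(x;\xi)=\ell(\langle x,a\rangle,y)$. The function $\ell(\cdot,y)$ is convex and nonnegative, with subgradients bounded by $G$ on $[-R,R]$. There is a closed interval $I\ni0$ whose projection satisfies
$$\ell(\operatorname{clip}_I(s),y)\le\min\{\ell(s,y),M\}\qquad\text{for all }s,y.\tag{1}$$
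For $|y|\le1$ and $I=[-1,1]$, the absolute loss has $M=2$ and the squared loss has $M=4$. The hinge loss with $y=\pm1$ has $M=2$. These values do not depend on $R$.
- *Cross-entropy.* Here $y\in[K]$, $x=(x^1,\dots,x^K)\in\mathbb R^{Kd}$, and $F(x;\xi)=\log\sum_{y'}e^{\langle x^{y'}-x^y,a\rangle}$. A predictor outputs a probability vector $\pi$ and pays $-\log\pi(y)$. We set $G=\sqrt2$.

**Byzantine attack model.** The set $\mathcal B=[n]\setminus\mathcal G$ is fixed and has size $q\le\delta n$, for a known $\delta\in(0,1/2)$. Its members collude and send arbitrary messages. They know the algorithm, the distributions and the entire past, but not future random draws.

## 2 Related work

**IID defenses.** Robust gradient aggregation was developed for identically distributed workers by Blanchard et al. (2017), Yin et al. (2018), Alistarh et al. (2018) and Karimireddy et al. (2021). Learning from untrusted sources (Konstantinov et al., 2020; Jain and Orlitsky, 2020) also relies on the good sources having the same or nearly the same distribution.

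**Non-IID defenses.** Bucketing (Karimireddy et al., 2022) and nearest neighbor mixing (Allouah et al., 2023a) attain the floor $\delta\zeta^2$. Allouah et al. (2023b) allow dissimilarity $\zeta^2+B^2\|\nabla f\|^2$ and show that the breakdown point is then at most $1/(2+B^2)$. Rates, acceleration and tight bounds under dissimilarity assumptions are studied by Shi et al. (2025), Gaucher et al. (2026) and Ruan et al. (2026). Toso et al. (2026) examine gradient heterogeneity in regression. The lower bounds in this line concern a single parameter vector, so they do not apply to our predictor.

**Adversarial noise and ensembles.** For a bounded loss, error $O(\delta)$ is statistically easy: one minimizes the empirical loss over all the data (cf. Kearns and Li, 1993). The obstacle is computation. Efficient learners of halfspaces with margin $\gamma$ tolerate a malicious noise rate of only about $\gamma$ (Long and Servedio, 2011). A constant rate of adversarial noise is hard (Feldman et al., 2012; Daniely, 2016). We show that this obstacle disappears when corruption affects whole workers and the running time may be polynomial in their number.

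Qiao (2018) allows arbitrary input distributions and adversarial users, but assumes realizable labels and outputs a separate classifier for each user. Cao et al. (2021) take a majority vote of models trained on subsets of workers. They certify stability of the vote, which does not bound its excess loss. Charikar et al. (2017) use a convex relaxation with one parameter vector per loss function, and their error depends on gradient dissimilarity.

**Growth conditions.** Karimireddy et al. (2022) prove exact convergence under the strong growth condition when $\delta B^2$ is small. They ask whether their results extend to the *weak* growth condition
$$\mathbb E_{j\sim\mathcal G}\|\nabla f_j(x)-\nabla f(x)\|^2\le B^2(f(x)-f^\star).\tag{2}$$
Gupta and Vaidya (2020) show that exact recovery requires redundancy among the workers. Our negative answer is an argument of the same type. Deng and Qiao (2024) use pairwise conflict graphs for special hypothesis classes in which pairwise consistency implies global consistency. Our aggregation makes pairwise consistency sufficient for every class.

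**Tools we borrow.** The max–min formula in Lemma 1 comes from the lattice proof of the Stone–Weierstrass theorem (see also Baker and Pixley, 1975). The multiclass rule builds on the pairwise coupling of Price et al. (1994) and an inequality for reciprocal matrices (Stein and Mizzi, 2007). Our state space uses pairwise variables and perspective functions, in the spirit of Sherali and Adams (1990) and Ceria and Soares (1999). Lemma 2 adapts matrix exponential weights (Hazan et al., 2012; Foster et al., 2018) and the constraint reduction of Cutkosky and Orabona (2018). We prove each of these in the form that we need.

## 3 Attacks against single-model training

In the two examples below, $q=\delta n\ge1$. The attackers simply follow the protocol on data of their choice.

### 3.1 Failure on ill-conditioned data

**Example.** Take the squared loss in one dimension, with $\gamma=\sqrt\delta/3$ and $R=1/\gamma$. Let $q$ workers hold the example $(1,0)$ and the others hold $(\gamma,1)$.

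If the first group is Byzantine, every $x\le1/(2\gamma)$ has excess loss at least $1/4$. If instead $q$ of the others are Byzantine, every $x>1/(2\gamma)$ has loss at least $\delta x^2>9/4$, while $f^\star\le1$. The server cannot distinguish the two cases. So a single model has constant excess loss, however small $\delta$ is.

Clipping the model's predictions would repair this example. In general, however, a good model to clip cannot be found efficiently. The following is a direct consequence of Feldman et al. (2012).

**Theorem 1.** *Fix $\delta,\gamma\in(0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm finds, with probability $2/3$, a vector $x$ such that $\operatorname{sign}\langle x,a\rangle$ has error at most $1/2-\gamma$ on the good workers. This holds even if $f^\star=0$ for the hinge loss with $R=2d^{3/2}$.*

The theorem covers every efficient combination of gradient aggregation, momentum and filtering that outputs one linear model.

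### 3.2 Mimic attack with flipped labels

Take the squared loss in two dimensions, with $R\ge\sqrt2$. Let $q$ workers hold $(e_1,+1)$, another $q$ hold $(e_1,-1)$, and the rest hold $(e_2,+1)$. One of the first two groups is Byzantine.

In either case the good workers share a model of zero loss. Since $\|\nabla f_i\|^2=4f_i$, condition (2) holds with $B^2=4$.

The prediction $s$ at $e_1$ has the same law in both cases, and $(s-1)^2+(s+1)^2\ge2$. So in one of the cases, $q$ good workers each have expected loss at least $1$. If the output is a model $x$, then also $\mathbb E\|\nabla f(x)\|^2\ge4\delta^2$. Hence *weak growth does not permit exact convergence for any $\delta>0$*. The best we can hope for is that $q$ attackers do no more damage than the loss of $q$ workers.

## 4 Constructing a certified aggregator using pairwise buckets

### 4.1 Bucketing algorithm

A *bucket* is a pair $\{i,j\}$ of distinct workers, and we use all of them. Suppose that each bucket makes a prediction at a test point. Worker $i$ can vouch only for its own $n-1$ buckets. These are a small minority, so a vote is of no use. We need an output that is acceptable to all workers simultaneously.

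> **Algorithm 1: Aggregating bucket predictions**
>
> *Scalar case.* Given numbers $s_{ij}=s_{ji}$, output $\hat s=\max_i\min_{j\ne i}s_{ij}$.
>
> *Multiclass case.* Given log-odds $o_{ij}(y',y)=o_{ji}(y',y)=-o_{ij}(y,y')$, set
> $$r_i(y)=\Big(1+\sum_{y'\ne y}\exp\max_{j\ne i}o_{ij}(y',y)\Big)^{-1},\qquad r(y)=\max_i r_i(y).$$
> Output $\hat\pi(y)=r(y)/\sum_{y'}r(y')$.

**Lemma 1 (Pairs suffice).** *For every worker $i$ and label $y$,*
$$\min_{j\ne i}s_{ij}\le\hat s\le\max_{j\ne i}s_{ij}\qquad\text{and}\qquad\hat\pi(y)\ge r_i(y).$$

In particular, for a convex scalar loss, the aggregate is no worse than the worst bucket of any given worker.

### 4.2 Certified aggregation

A bucket $e$ does not know which of its members are good, so it keeps all four possibilities. For each $S\subseteq e$ it holds a weight $w_{e,S}$ and a model $x_{e,S}$ of norm at most $R$. We store $z_{e,S}=w_{e,S}x_{e,S}/R$ in place of the model, and read $x_{e,S}=0$ when $w_{e,S}=0$. The state space is the convex set
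$$\Theta=\prod_e\Theta_e,\qquad\Theta_e=\Big\{(w_{e,S},z_{e,S})_{S\subseteq e}:\ \sum_Sw_{e,S}=1,\ \|z_{e,S}\|\le w_{e,S}\Big\}.$$

Two kinds of states matter.

- For $A\subseteq[n]$ and $\|x\|\le R$, the state $\theta[A,x]$ puts all the weight of each bucket $e$ on $S=e\cap A$, with model $x$.
- The set $\Theta_{-i}$ consists of the states that *ignore* worker $i$, meaning that $w_{e,S}=0$ whenever $i\in S$.

Note that $\theta[A,x]\in\Theta_{-i}$ for every $i\notin A$. For a vector $g=(g_e)_e$ with one block per bucket, write $\|g\|_*=\sum_e\|g_e\|$. Set $Q:=2(M+2GR)$.

**Definition 1 ($(M,\kappa)$-certified aggregator).** This consists of predictors $h_\theta$ for $\theta\in\Theta$, and nonnegative functions $C_i(\theta;\xi)$ that are convex in $\theta$. For all $i$ and $\xi=(a,y)$ they must satisfy:

- **(C1)** $\ell(h_\theta(a),y)\le C_i(\theta;\xi)$ for every $\theta\in\Theta$.
- **(C2)** $C_i(\theta[A,x];\xi)\le F(x;\xi)+\kappa$ whenever $i\in A$.
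- **(C3)** $C_i(\theta;\xi)\le M$ for every $\theta\in\Theta_{-i}$.
- **(C4)** $C_i$ depends only on the buckets containing $i$. At every $\theta$ it has a subgradient $g$ on $\Theta$, supported on these buckets, with $\|g\|_*\le Q$.

At the single state $\theta[\mathcal G,x]$, every good worker pays the loss of $x$, up to $\kappa$. Every Byzantine worker pays at most $M$, *whatever its data*. Convex minimization can therefore replace the search over exponentially many candidates for $\mathcal G$, and (C1) turns the solution into a predictor at no further cost.

To construct such aggregators, define for a convex function $\varphi$ and a number $c$
$$\Phi_i[\varphi,c](\theta):=\max_{e\ni i}\Big(\sum_{S\subseteq e,\ i\in S}w_{e,S}\,\varphi(x_{e,S})+c\sum_{S\subseteq e,\ i\notin S}w_{e,S}\Big).$$

**Theorem 2.** *Let $h_\theta(a)$ be the output of Algorithm 1 on the inputs below.*

*(a) For a scalar loss, take*
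$$s_e=\sum_Sw_{e,S}\operatorname{clip}_I\langle x_{e,S},a\rangle,\qquad C_i=\Phi_i[F(\cdot\,;\xi),M].$$
*This aggregator is $(M,0)$-certified.*

*(b) For cross-entropy, let $\Lambda=\log(K/\delta)$ and $\lambda_{y'y}(x)=\langle x^{y'}-x^y,a\rangle$. Take*
$$o_e(y',y)=\sum_Sw_{e,S}\operatorname{clip}_{[-\Lambda,\Lambda]}\lambda_{y'y}(x_{e,S}),\qquad C_i=\log\Big(1+\sum_{y'\ne y}\exp\Phi_i\big[\max\{\lambda_{y'y},-\Lambda\},\Lambda\big]\Big).$$
*This aggregator is $(M,\kappa)$-certified with $M=\log(K^2/\delta)$ and $\kappa=\delta$.*

## 5 Robust non-iid learning using a certified aggregator

### 5.1 Algorithm description

We minimize the sum of the $C_i$ by a stochastic first order method. A Byzantine message need not be a subgradient of anything, so the server checks the one inequality that the analysis requires. It never compares one worker's message with another's.

> **Algorithm 2: Robust learning with a certified aggregator**
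>
> For $t=1,\dots,N$:
> 1. Obtain $\theta^t\in\Theta$ from the online learner of Lemma 2.
> 2. Draw $i\in[n]$ uniformly and send worker $i$ the buckets that contain it.
> 3. A good worker draws a fresh $\xi\sim\mathcal D_i$ and returns the subgradient $g$ of $C_i(\cdot\,;\xi)$ at $\theta^t$ given by (C4). A Byzantine worker returns any $g$ supported on these buckets.
> 4. Pass $g^t=g$ to the learner if
> $$\|g\|_*\le Q\qquad\text{and}\qquad\max_{\theta\in\Theta_{-i}}\langle g,\theta-\theta^t\rangle\le M.\tag{3}$$
> Otherwise pass $g^t=0$.
>
> Output $\hat h=h_{\bar\theta}$, where $\bar\theta=\frac1N\sum_t\theta^t$.

The second test says that a worker may not claim that being ignored would cost it more than $M$. Splitting each component as $g_{e,S}=(g^w_{e,S},g^z_{e,S})$, the maximum has the closed form
$$\sum_{e\ni i}\ \max_{S\subseteq e\setminus\{i\}}\big(g^w_{e,S}+\|g^z_{e,S}\|\big)-\langle g,\theta^t\rangle.$$

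Learning the buckets independently would waste samples. The states $\theta[A,x]$ are linear images of rank one matrices, and this lets the buckets share what they learn.

**Lemma 2 (Online learner).** *There is a deterministic polynomial time rule that chooses $\theta^t\in\Theta$ from $g^1,\dots,g^{t-1}$ and has the following guarantee. For every sequence with $\|g^t\|_*\le Q$, every $|A|\ge(1-\delta)n$ and every $\|x\|\le R$,*
$$\sum_{t=1}^N\big\langle g^t,\theta^t-\theta[A,x]\big\rangle\le10\,Q\sqrt{3(1+\delta n)\,N\log(12n^2N)}.$$

### 5.2 Convergence rates

**Theorem 3 (Main result).** *Run Algorithm 2 for $N=nT$ steps with an $(M,\kappa)$-certified aggregator. For all distributions $\{\mathcal D_i\}_{i\in\mathcal G}$ and every Byzantine strategy,*
$$\mathbb Ef(\hat h)-f^\star\le\frac{\delta M}{1-\delta}+\kappa+\frac{35(M+2GR)}{1-\delta}\sqrt{\Big(\delta+\frac1n\Big)\frac{\log(12n^3T)}{T}}.$$

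With Theorem 2, this gives the following floors. The last column is from Theorem 4 below.

| Loss | Floor of Algorithm 2 | Lower bound for any algorithm |
|---|---|---|
| Hinge or absolute | $2\delta/(1-\delta)$ | $\delta/(1-\delta)$ |
| Squared | $4\delta/(1-\delta)$ | $\delta/(1-\delta)$ |
| Cross-entropy | $O(\delta\log(K/\delta))$ | $\Omega(\delta)$ for large $R$ |

**Remark 1 (What the floor depends on).** The parameters $G$ and $R$ affect only the speed of convergence, and the dimension does not appear at all. For example, suppose that the good data is separable with margin $\gamma$, and take $R=1/\gamma$. Then $\operatorname{sign}\hat h$ has expected error at most $2\delta/(1-\delta)+\varepsilon$ after $\tilde O((1+\delta n)/(\gamma\varepsilon)^2)$ samples in total. By Theorem 1, an efficient single-model method cannot guarantee error $0.49$ at any constant $\delta$. The vanishing term has the same form $\sqrt{(\delta+1/n)/T}$ as the rates of Karimireddy et al. (2021, 2022), with $M+2GR$ in place of the noise scale.

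**Remark 2 (Cost).** The predictor stores $O(n^2)$ linear models. The $nT$ steps are sequential. In each step one worker evaluates $O(n)$ models, and the server computes the exponential of a matrix of order $O(np)$. We count time in real arithmetic.

The learner can be replaced by projected gradient descent, which touches only $n-1$ buckets per step. Since $\Theta$ has diameter $O(n)$, its regret is $O(Qn\sqrt N)$. The floor is then unchanged, and the last term of Theorem 3 becomes $O((M+GR)\sqrt{n/T})$.

On nearly homogeneous data, existing methods can have a floor below $\delta M$. One extra round gives the better of the two guarantees.

**Corollary 1 (Combining with another defense).** *Consider a scalar loss, and let $h_0$ be the output of any other algorithm. Using $T$ more samples per worker, the server can select a predictor $h$ with*
$$\mathbb Ef(h)\le\min\Big\{\mathbb Ef(h_0),\ \mathbb Ef(\hat h)+\frac{2\delta M}{1-\delta}\Big\}+M\sqrt{\frac2{nT}}.$$

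### 5.3 Lower bounds

The floor is unavoidable even with unlimited samples and computation.

**Theorem 4.** *Let $\delta n$ be a positive integer, $d\ge2$ and $R\ge\sqrt2$. For the hinge, absolute and squared losses, every algorithm has an instance on which $\mathbb Ef(\hat h)-f^\star\ge\delta/(1-\delta)$. For cross-entropy, the same holds with the bound $\delta\log2/(1-\delta)-Ke^{-R/\sqrt2}$.*

At constant $\delta$, the last term of Theorem 3 is $\tilde O(\sqrt{n/N})$. This dependence on $n$ is forced by computational efficiency. We use the assumption that random XOR formulas are hard to refute strongly (Daniely, 2016, Assumption 1.1).

**Theorem 5.** *Under that assumption, fix $C\ge1$, $c\in(0,1)$ and a polynomial $P$. No algorithm that runs in time $\operatorname{poly}(n,d,R,N)$, makes $N$ queries to individual workers and outputs an efficiently evaluable predictor can guarantee*
$$\mathbb Ef(\hat h)-f^\star\le C\delta+P(d,R)\sqrt{n^{1-c}/N}$$
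*for the hinge loss on all instances.*

### 5.4 Exact learning using overparameterization

We now allow any parametric model $h_x$, such as a neural network, and write $f_i^\star=\inf_xf_i(x)$. Workers can evaluate their own losses. We need overparameterization only for two workers at a time.

**(O1)** There is a training routine that, when run by good workers $i$ and $j$ (possibly equal), returns $x$ with $f_i(x)\le f_i^\star+\varepsilon$ and $f_j(x)\le f_j^\star+\varepsilon$.

The routine need not be robust. Suppose, for instance, that the $f_i$ are convex and $L$-smooth, and that (2) holds with a global minimizer $x^\star$. Then $\nabla f_i(x^\star)=0$ for all good $i$. So $T$ steps of gradient descent on $(f_i+f_j)/2$ from the origin give (O1) with $\varepsilon=L\|x^\star\|^2/T$.

We measure the quality of a prediction $s$ by any function $\operatorname{err}_i(s;\xi)\ge0$ with the following property.

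**(O2)** For all good $i$ and all $x$, we have $\mathbb E_{\mathcal D_i}\operatorname{err}_i(h_x(a);\xi)\le f_i(x)-f_i^\star$. Moreover, one of the following holds:

- (a) predictions are real, and each $\operatorname{err}_i$ is convex in $s$;
- (b) predictions lie in a metric space, and $\operatorname{err}_i(s;\xi)=\operatorname{dist}(s,\tau_i(\xi))^2$ for some targets $\tau_i$.

If $f_i^\star=0$, we can take the loss itself, for any convex scalar loss or for the squared loss with vector outputs. For least squares under (2), we can take $(s-\langle x^\star,a\rangle)^2$. For a well-specified model with cross-entropy, Pinsker's inequality lets us take the squared total variation distance to the true label distribution.

> **Algorithm 3: Pairwise training**
> 1. For all $i\le j$, run the routine for its allotted time to get $x_{ij}=x_{ji}$. If it fails, use any parameter vector.
> 2. Worker $i$ approves $x_{ij}$ if $f_i(x_{ij})\le f_i(x_{ii})+\varepsilon$.
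> 3. Start from $V=[n]$. While some $x_{ij}$ with $i,j\in V$ lacks the approval of $i$ or $j$, remove both from $V$.
> 4. In case (a), output $\hat h(a)=\max_{i\in V}\min_{j\in V}h_{x_{ij}}(a)$. In case (b), output $\hat h(a)=h_{x_{kk}}(a)$, where $k\in V$ minimizes the diameter of $\{h_{x_{kj}}(a):j\in V\}$.

**Theorem 6.** *Assume (O1), (O2) and $q<n/2$. For every Byzantine strategy, all but at most $q$ of the good workers satisfy*
$$\mathbb E_{\mathcal D_i}\operatorname{err}_i(\hat h(a);\xi)\le18\,n\varepsilon.$$

**Remark 3 (What overparameterization provides).** The error tends to zero with $\varepsilon$, and there is no condition on $\delta B^2$. By Section 3.2, the number $q$ of exceptions cannot be reduced.

## 6 Conclusion

Heterogeneity limits what can be guaranteed for one parameter vector. It need not limit the accuracy of a shared predictor. For the standard convex learning problems treated here, pairwise buckets and a one-line test on each message reduce the damage of a $\delta$ fraction of attackers to $\tilde O(\delta)$ in polynomial time, however the data is distributed among the workers.

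Our results are theoretical, and the ensemble is large. It remains open whether far fewer than $n^2$ models suffice, whether the $nT$ steps can be run in $T$ parallel rounds, and whether the logarithm for cross-entropy can be removed.

## Appendix A. Constructing a certified aggregator

### A.1 Supporting lemmas

**Proof of Lemma 1.** Fix $i$. The bound $\hat s\ge\min_js_{ij}$ holds by definition. For $k\ne i$ we have $\min_js_{kj}\le s_{ki}\le\max_js_{ij}$, and the outer inequality also holds for $k=i$. Maximizing over $k$ gives $\hat s\le\max_js_{ij}$.

In the multiclass case it suffices to show that $Z:=\sum_yr(y)\le1$. Let $i_y$ attain the maximum defining $r(y)$. For each unordered pair of distinct labels $\{y,y'\}$, choose a bucket $e$ containing both $i_y$ and $i_{y'}$. If these workers coincide, any bucket containing that worker will do.

Put $t_{y'y}=\exp o_e(y',y)$, so that $t_{y'y}t_{yy'}=1$. Since $e\ni i_y$, we have $1/r(y)\ge1+\sum_{y'\ne y}t_{y'y}$. Multiply by $r(y)^2$, sum over $y$, and apply the AM–GM inequality:
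$$Z\ge\sum_yr(y)^2+\sum_{\{y,y'\}}\big(r(y)^2t_{y'y}+r(y')^2t_{yy'}\big)\ge\sum_yr(y)^2+2\sum_{\{y,y'\}}r(y)r(y')=Z^2.$$
As $Z>0$, this gives $Z\le1$. ∎

**Lemma 3 (Subgradients).** *Let $\varphi$ be convex on the ball $\|x\|\le R$, with a subgradient of norm at most $G$ at each point. Suppose that $\varphi\ge-M$, $\varphi(0)\le M$ and $0\le c\le M$. Then $\Phi_i[\varphi,c]$ is convex on $\Theta$ and satisfies (C4).*

*Proof.* Fix $\theta$, and let $e$ attain the maximum defining $\Phi_i(\theta)$. Let $u_S$ be a subgradient of $\varphi$ at $x_{e,S}$ with $\|u_S\|\le G$. Define $g$ to be zero outside $e$, and
$$g_{e,S}=\big(\varphi(x_{e,S})-\langle u_S,x_{e,S}\rangle,\ Ru_S\big)\ \text{ if }i\in S,\qquad g_{e,S}=(c,0)\ \text{ if }i\notin S.$$
For $i\in S$, any $w\ge0$ and any $\|x\|\le R$,
$$\langle g_{e,S},(w,wx/R)\rangle=w\big(\varphi(x_{e,S})+\langle u_S,x-x_{e,S}\rangle\big)\le w\varphi(x),$$
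with equality at $x=x_{e,S}$. Hence $\langle g,\theta'\rangle\le\Phi_i(\theta')$ for all $\theta'\in\Theta$, with equality at $\theta$. Thus $\Phi_i$ is a maximum of linear functions, and $g$ is a subgradient at $\theta$.

The first coordinate of each $g_{e,S}$ lies in $[-M-GR,M]$, because $\varphi(x_{e,S})-\langle u_S,x_{e,S}\rangle\le\varphi(0)$. So each of the four components has norm at most $M+2GR$, and $\|g\|_*=\|g_e\|\le Q$. ∎

### A.2 Proof of Theorem 2

**Scalar losses.** The function $C_i$ is nonnegative. By (1) and $0\in I$, we have $F(0;\xi)\le M$. So Lemma 3 gives convexity and (C4).

At $\theta[A,x]$ with $i\in A$, every bucket containing $i$ contributes exactly $F(x;\xi)$. On $\Theta_{-i}$, every such bucket contributes exactly $M$. This proves (C2) and (C3).

For (C1), Lemma 1 and convexity of the loss give
$$\ell(h_\theta(a),y)\le\max_{e\ni i}\ell(s_e,y)\le\max_{e\ni i}\sum_Sw_{e,S}\,\ell\big(\operatorname{clip}_I\langle x_{e,S},a\rangle,y\big).$$
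By (1), we may bound each loss on the right by $F(x_{e,S};\xi)$ when $i\in S$, and by $M$ when $i\notin S$. The result is $C_i(\theta;\xi)$.

**Cross-entropy.** Write $U_{y'}=\Phi_i[\max\{\lambda_{y'y},-\Lambda\},\Lambda]$. Lemma 3 applies to it, since $0\le\Lambda\le M$ and $\lambda_{y'y}$ is linear and $\sqrt2$-Lipschitz.

The map $(U_{y'})\mapsto\log(1+\sum e^{U_{y'}})$ is nonnegative and convex. Its partial derivatives are nonnegative and sum to less than one. So $C_i$ is convex, and the corresponding combination of subgradients satisfies (C4).

Since $\operatorname{clip}_{[-\Lambda,\Lambda]}(s)$ is at most both $\max\{s,-\Lambda\}$ and $\Lambda$, we have $\max_{e\ni i}o_e(y',y)\le U_{y'}$. Lemma 1 then gives $-\log\hat\pi(y)\le-\log r_i(y)\le C_i$, which is (C1).

At $\theta[A,x]$ with $i\in A$, we have $e^{U_{y'}}\le e^{\lambda_{y'y}(x)}+e^{-\Lambda}$. Therefore $C_i\le\log(e^{F(x;\xi)}+\delta)\le F(x;\xi)+\delta$, which is (C2).

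On $\Theta_{-i}$ every $U_{y'}$ equals $\Lambda$, so $C_i\le\Lambda+\log K=M$. This is (C3). ∎

## Appendix B. Convergence of robust learning

### B.1 Proof of Lemma 2

**Embedding into matrices.** Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Set $u_{i,S}=\mathbf e_0-\mathbf e_i$ if $i\in S$, and $u_{i,S}=\mathbf e_i$ otherwise. Define the linear maps
$$\Gamma(g)=\sum_{i<j}\ \sum_{S\subseteq\{i,j\}}u_{i,S}\,\big(u_{j,S}\otimes g_{\{i,j\},S}\big)^\top,\qquad H(g)=\frac12\begin{pmatrix}0&\Gamma(g)\\\Gamma(g)^\top&0\end{pmatrix}.$$
The matrix $\Gamma(g)$ has $n+1$ rows, so $H(g)$ has rank at most $2(n+1)\le3n$. Let $H^*$ be the adjoint of $H$ for the trace inner product.

Fix a comparator $\theta^\circ=\theta[A,x]$, and put
$$b=\mathbf e_0+\sum_{i\notin A}\mathbf e_i,\qquad\tilde x=(1,x/R),\qquad v=(b,\ b\otimes\tilde x).$$
Each $\langle u_{i,S},b\rangle$ is $0$ or $1$. The product $\langle u_{i,S},b\rangle\langle u_{j,S},b\rangle$ equals $1$ exactly when $S=\{i,j\}\cap A$. Hence
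$$v^\top H(g)v=\langle g,\theta^\circ\rangle,\qquad1\le\|v\|^2\le3(1+\delta n)\le3n.\tag{4}$$

Suppose that $\sum_{e,S}\|g_{e,S}\|\le D$. Using $\|u_{i,S}\|\le\sqrt2$ and $\|\tilde x\|\le\sqrt2$, the triangle inequality gives
$$\|\Gamma(g)\|_{\rm op}\le2D,\qquad\|\Gamma(g)(b\otimes\tilde x)\|\le2D,\qquad\|\Gamma(g)^\top b\|\le\sqrt2D.$$
Therefore
$$\|H(g)\|_{\rm op}\le D,\qquad\|H(g)v\|^2\le\tfrac32D^2.\tag{5}$$

**The rule.** Set
$$D=4Q,\qquad\rho=\frac1{4nN},\qquad k=3(1+\delta n)\log(12n^2N),\qquad\eta=\frac1D\sqrt{\frac kN}.$$
Start from the matrix $Y_0=0$. At step $t$, let $W_t=\rho\exp(Y_{t-1})$ and $\omega^t=H^*(W_t)$. Play the Euclidean projection $\theta^t$ of $\omega^t$ onto $\Theta$. This projection splits over the buckets, and in each bucket it reduces to a convex problem in the four weights.

Let $\nu_e^t$ be the unit vector in the direction $\omega_e^t-\theta_e^t$, or zero if this difference vanishes. On receiving $g^t$, set
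$$\tilde g_e^t=g_e^t+\|g_e^t\|\nu_e^t,\qquad H_t=H(\tilde g^t),\qquad Y_t=Y_{t-1}-\eta H_t-\eta^2H_t^2.$$
Each bucket has four components, so $\sum_{e,S}\|\tilde g^t_{e,S}\|\le2\|\tilde g^t\|_*\le4Q=D$. Thus (5) applies to $H_t$.

Every element of $\Theta_e$ has norm at most $\sqrt2$, so the regret is always at most $3QN$. If $N<4k$, this is at most $6Q\sqrt{kN}$ and we are done. Assume from now on that $N\ge4k$, which gives $\eta\|H_t\|_{\rm op}\le1/2$.

**Removing the projection.** By Cauchy–Schwarz, $\langle g_e^t+\|g_e^t\|\nu_e^t,\ \omega_e^t-\theta_e^t\rangle\ge0$. By optimality of the projection, $\langle\nu_e^t,\theta_e^t-\theta_e^\circ\rangle\ge0$. Summing over buckets and using (4),
$$\langle g^t,\theta^t-\theta^\circ\rangle\le\langle\tilde g^t,\omega^t-\theta^\circ\rangle=\operatorname{tr}(W_tH_t)-v^\top H_tv.\tag{6}$$

**The potential.** For $|s|\le1/2$ we have $e^{-s-s^2}\le1-s$. With the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric matrices, this gives
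$$\operatorname{tr}e^{Y_t}\le\operatorname{tr}\big(e^{Y_{t-1}}(\mathrm{Id}-\eta H_t)\big)=\operatorname{tr}e^{Y_{t-1}}-\frac\eta\rho\operatorname{tr}(W_tH_t).$$
Let $\mu$ be the largest eigenvalue of $Y_N$. This matrix has at most $3nN$ nonzero eigenvalues, so
$$\operatorname{tr}(\mathrm{Id}-e^{Y_N})\le3nN+1-e^\mu\le1/\rho-e^\mu.$$
Telescoping yields $\sum_t\operatorname{tr}(W_tH_t)\le(1-\rho e^\mu)/\eta$. By the definition of $Y_N$ and (5),
$$-\sum_tv^\top H_tv=\frac{v^\top Y_Nv}\eta+\eta\sum_t\|H_tv\|^2\le\frac{\mu\|v\|^2}\eta+\frac32\eta ND^2.$$
Maximizing over $\mu\in\mathbb R$ and using (4),
$$1+\mu\|v\|^2-\rho e^\mu\le1+\|v\|^2\log\frac{\|v\|^2}\rho-\|v\|^2\le k.$$
Summing (6) over $t$ therefore bounds the regret by
$$\frac k\eta+\frac32\eta ND^2=\frac52D\sqrt{kN}=10Q\sqrt{kN}.\qquad∎$$

### B.2 Proof of Theorem 3

Let $x^\star$ attain $f^\star$, and set $\theta^\star=\theta[\mathcal G,x^\star]$. Consider step $t$, with selected worker $i$.

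**Good workers.** For every $\theta\in\Theta_{-i}$, the subgradient inequality, (C3) and $C_i\ge0$ give
$$\langle g,\theta-\theta^t\rangle\le C_i(\theta;\xi)-C_i(\theta^t;\xi)\le M.$$
Together with (C4), this shows that the message passes (3). By (C2),
$$\langle g^t,\theta^t-\theta^\star\rangle\ge C_i(\theta^t;\xi)-C_i(\theta^\star;\xi)\ge C_i(\theta^t;\xi)-F(x^\star;\xi)-\kappa.$$

**Byzantine workers.** Here $\theta^\star\in\Theta_{-i}$. If the message passes (3), then $\langle g^t,\theta^t-\theta^\star\rangle\ge-M$. If it fails, then $g^t=0$ and the same inequality holds.

**Combining the two.** For $i\in\mathcal G$, let $c_i(\theta)=\mathbb E_{\mathcal D_i}C_i(\theta;\xi)$. The state $\theta^t$ is determined before the worker and its example are drawn. Hence
$$\mathbb E\langle g^t,\theta^t-\theta^\star\rangle\ge\frac1n\sum_{i\in\mathcal G}\big(\mathbb Ec_i(\theta^t)-f_i(x^\star)-\kappa\big)-\frac{qM}n.$$
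By convexity and (C1), $\frac1N\sum_tc_i(\theta^t)\ge c_i(\bar\theta)\ge f_i(\hat h)$. Lemma 2 holds on every sample path, since $\|g^t\|_*\le Q$ always. Averaging over $t$ gives
$$\frac{|\mathcal G|}n\big(\mathbb Ef(\hat h)-f^\star-\kappa\big)\le\delta M+10Q\sqrt{\frac{3(1+\delta n)\log(12n^2N)}N}.$$
The theorem follows from $|\mathcal G|\ge(1-\delta)n$, $N=nT$, $Q=2(M+2GR)$ and $20\sqrt3<35$. ∎

### B.3 Proof of Corollary 1

Replace $h_0$ by its clipped version, which does not increase its loss. Both predictors now take values in $I$, so their losses lie in $[0,M]$.

Each worker reports the mean $m_i$ of $\ell(h_0(a),y)-\ell(\hat h(a),y)$ over $T$ fresh examples. The server truncates the reports to $[-M,M]$. It selects $\hat h$ if $\sum_im_i>\delta nM$, and $h_0$ otherwise.

The average of the good reports is $f(h_0)-f(\hat h)+\Delta$, where the sampling error satisfies $\mathbb E|\Delta|\le M/\sqrt{|\mathcal G|T}\le M\sqrt{2/(nT)}$. The Byzantine reports change the sum by at most $\delta nM$.

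- If $\hat h$ is selected, the good reports have positive sum. So $f(\hat h)\le f(h_0)+|\Delta|$.
- If $h_0$ is selected, their sum is at most $2\delta nM$. So $f(h_0)\le f(\hat h)+2\delta M/(1-\delta)+|\Delta|$.

In both cases $f(h)\le\min\{f(h_0),\ f(\hat h)+2\delta M/(1-\delta)\}+|\Delta|$. Taking expectations finishes the proof. ∎

## Appendix C. Lower bounds

**Proof of Theorem 1.** We use Theorem 1.1 of Feldman et al. (2012):

> For every constant $\epsilon>0$, given labeled examples in $\{0,1\}^m$ of which some monomial classifies a $1-\epsilon$ fraction correctly, it is NP-hard to find a halfspace that classifies a $1/2+\epsilon$ fraction correctly.

Take $\epsilon=\min\{\delta,\gamma/2\}$ and $d=m+1$. Give each example $(u,y)$ to its own worker, with features $a=(u,1)/\sqrt d$ and $y=\pm1$. Simulate the protocol with every worker following it. In the analysis, call a worker Byzantine if the monomial misclassifies its example.

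The affine function $s(u)=1-2\cdot\#\{\text{false literals of the monomial}\}$ satisfies $y\,s(u)\ge1$ on every good example. Its linear coefficients are at most $2$ in absolute value, and its constant term is at most $2m+1$. So $s(u)=\langle x^\star,a\rangle$ for some $\|x^\star\|\le2d^{3/2}$, and $f^\star=0$.

A halfspace with error at most $1/2-\gamma$ on the good workers is correct on at least a $(1-\epsilon)(1/2+\gamma)\ge1/2+\epsilon$ fraction of all examples. Finding one is therefore NP-hard. ∎

**Proof of Theorem 4.** Use the two instances of Section 3.2, in which the output has the same law. For each of the three scalar losses, $f^\star=0$ is attained at $(\pm1,1)$, and $\ell(s,1)+\ell(s,-1)\ge2$ for all $s$. The two expected losses therefore sum to at least $2q/(n-q)=2\delta/(1-\delta)$.

For cross-entropy, replace the labels $+1$ and $-1$ by the classes $1$ and $2$. Every probability vector satisfies $-\log\pi(1)-\log\pi(2)\ge2\log2$. So one instance has expected loss at least $\delta\log2/(1-\delta)$. In each instance, a model of norm $R$ gives logit $R/\sqrt2$ to the correct class and $0$ to the others, at both inputs. Hence $f^\star\le Ke^{-R/\sqrt2}$. ∎

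**Proof of Theorem 5.** We use the following consequence of Theorem 1.4 of Daniely (2016), which holds under his Assumption 1.1:

> Fix $\eta>0$. Consider distributions $\mathcal D$ on $\{\pm1\}^d\times\{\pm1\}$ for which some $w$ with $\|w\|_1\le\operatorname{poly}(d)$ has $\Pr(y\langle w,u\rangle\le1)\le\eta$. No polynomial time learner returns, with constant probability on every such distribution, an efficiently evaluable classifier of error at most $0.4$.

Suppose that the algorithm in Theorem 5 exists. Set $\delta=1/(8C)$ and $\eta=\delta/100$. Let $a=u/\sqrt d$, and let $R=\operatorname{poly}(d)$ bound $\sqrt d\,\|w\|$. Put $N=\lceil64P(d,R)^2n^{1-c}\rceil$, and choose $n=\operatorname{poly}(d)$ so large that $N\le n/10$.

Draw $n$ independent examples from $\mathcal D$ and give one to each worker. Simulate the algorithm, enforcing its time and query limits. Call a worker Byzantine if its example has $y\langle w,u\rangle\le1$. The good workers then have $f^\star=0$. By Markov's inequality, more than $\delta n$ workers are Byzantine with probability at most $0.01$.

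When at most $\delta n$ are Byzantine, the assumed guarantee gives expected hinge loss at most $1/8+1/8$ on the good workers. The hinge loss dominates the classification error. So in expectation, $\operatorname{sign}\hat h$ misclassifies at most a $1/4+\eta+0.01\le0.27$ fraction of the $n$ examples.

At least $0.9n$ workers are never queried. Conditioned on everything the algorithm has seen, their examples are still independent draws from $\mathcal D$. Hence the expected error of $\operatorname{sign}\hat h$ on $\mathcal D$ is at most $0.27/0.9=0.3$. By Markov's inequality, this error is at most $0.4$ with probability at least $1/4$, a contradiction. ∎

## Appendix D. Overparameterized models (Proof of Theorem 6)

If $i$ and $j$ are both good, (O1) gives $f_i(x_{ij})\le f_i^\star+\varepsilon\le f_i(x_{ii})+\varepsilon$, and likewise for $j$. So both approve $x_{ij}$. Every removal in step 3 therefore deletes at least one Byzantine worker and at most one good worker. At most $q$ good workers are removed, and $V$ is nonempty because $n>2q$.

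Fix a good worker $i\in V$. It approved $x_{ij}$ for every $j\in V$, so $f_i(x_{ij})\le f_i^\star+2\varepsilon$. Let $E(\xi)=\max_{j\in V}\operatorname{err}_i(h_{x_{ij}}(a);\xi)$. Bounding the maximum by the sum and using (O2),
$$\mathbb E_{\mathcal D_i}E(\xi)\le2n\varepsilon.$$

In case (a), the argument of Lemma 1 places $\hat h(a)$ between the smallest and the largest of the values $h_{x_{ij}}(a)$, $j\in V$. Convexity gives $\operatorname{err}_i(\hat h(a);\xi)\le E(\xi)$.

In case (b), these values all lie within $\sqrt{E(\xi)}$ of $\tau_i(\xi)$, so their diameter is at most $2\sqrt{E(\xi)}$. The diameter for the selected index $k$ is no larger. Since $x_{ki}=x_{ik}$,
$$\operatorname{dist}(\hat h(a),\tau_i(\xi))\le\operatorname{dist}\big(h_{x_{kk}}(a),h_{x_{ki}}(a)\big)+\operatorname{dist}\big(h_{x_{ik}}(a),\tau_i(\xi)\big)\le3\sqrt{E(\xi)}.$$

In both cases $\operatorname{err}_i(\hat h(a);\xi)\le9E(\xi)$. Taking expectations gives the bound $18n\varepsilon$. ∎
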